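# The Cost of Stabilization Near Capacity Over Gaussian Relay Cascades

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unstable linear plant with nondegenerate Gaussian noise is controlled over a cascade of Gaussian links under long-run average power constraints. The sensor observes the state and the past controls. Zaidi, Oechtering, Yüksel and Skoglund showed that stability requires every hop to have capacity at least $\log|\det A|$, where $A$ is the system matrix. We determine how the mean-square cost grows as the gap to this bound closes. If the two weakest hops both have gaps of order $\delta$, the optimal cost is $\exp\big(\Theta(\delta^{-1}\log\delta^{-1})\big)$. The previously known lower bound is of order $1/\delta$. Our lower bound holds for any network with two such links in series, even if all relays observe the past controls. The matching upper bound is attained by a non-linear scheme that needs no feedback to the relays and stabilizes the cascade whenever all gaps are positive. For scalar plants, feedback on every hop reduces the cost to a polynomial in $1/\delta$.

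## I. Introduction

Relays limit the information that reaches a remote controller, and they also delay it. Zaidi, Oechtering, Yüksel and Skoglund [1] derived necessary conditions for stabilization over Gaussian relay networks from cut-set bounds, and sufficient conditions from linear schemes. They attributed the looseness of cut-set bounds to the real-time nature of the problem. This paper measures that effect for cascades. The real-time constraint leaves the stability threshold unchanged. However, when two hops operate close to the threshold, it makes the cost exponentially larger than over a single link.

### A. Problem Formulation

The plant is
$$X_{t+1}=AX_t+BU_t+W_t,\qquad X_t\in\mathbb R^d. \tag{1}$$
The pair $(A,B)$ is controllable, every eigenvalue of $A$ has modulus at least one, and $|\det A|>1$. The noise $W_t$ is i.i.d. $\mathcal N(0,K_W)$ with $K_W\succ0$. The initial state is independent of all noises and has a finite second moment. As in [1], the sensor knows $X_{[0,t]}$ and $U_{[0,t-1]}$ at time $t$, and the controller knows only what it has received. Policies may be non-linear and time varying, with unlimited memory.

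Time is divided into *frames* of $L$ steps, frame $k$ being $\{kL,\dots,kL+L-1\}$. A *link* is used once per frame. After normalizing its noise, it is described by
$$Y_k=S_k+Z_k,\qquad Z_k\ \text{i.i.d. }\mathcal N(0,1),\qquad \limsup_{T\to\infty}\frac1T\sum_{k<T}\mathbb E S_k^2\le s. \tag{2}$$
Logarithms are natural. We put $\mu:=L\log|\det A|$ and call $\frac12\log(1+s)-\mu$ the *gap* of the link.

Let $\bar X_t$ be the state of (1) with zero controls, and let $\xi_k:=\bar X_{kL}$. Then $\xi_{k+1}=F\xi_k+w_k$, where $F=A^L$ and the $w_k$ are i.i.d. nondegenerate Gaussian vectors.

**Definition 1.1.** The *average cost* and the *peak cost* of a policy are
$$J:=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\|X_t\|^2,\qquad M:=\sup_t\mathbb E\|X_t\|^2 .$$
The system is *mean square stable* if $M<\infty$.

Since $J\le M$, we prove lower bounds for $J$ and upper bounds for $M$. Unless stated otherwise, $c$ denotes a positive constant that depends only on the plant and $L$ and may change from line to line.

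### B. Literature Review

For a scalar plant and a single Gaussian link, linear policies are optimal and the cost is of order $1/\delta$ at gap $\delta$ [2], [3]. Kostina and Hassibi [4] proved a rate-cost inequality for vector plants and general channels. Applied to the weakest hop of a cascade, it gives $J\ge c/\delta$. This is the strongest earlier lower bound on the growth of the cost that we know of.

For networks, [1, Theorem 2.1] requires the directed information rate to the controller to be at least $\log|\det A|$, by an argument from [5]. For cascades this yields the cut-set bound of [1, Theorem 3.1]. The linear sufficient condition of [1, Theorem 3.2] falls short of that bound; see also [6]. Later work studied linear codes over parallel and vector channels [7]–[9], and linear codes over cascades with feedback on every hop [10].

We borrow several ideas. Our converse uses the principle that the output of a good code is close to the capacity-achieving output distribution [11], together with the relation between mutual information and estimation error [12]. Logarithmic penalties also occur in converses for variable-length codes over one channel [13]. Our scheme uses the stop-feedback codes of Polyanskiy, Poor and Verdú [14], queued as in Sahai [15]. It also uses zooming quantizers [16], signaling through the control input [17], and rare high-power retransmissions [18], [19].

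### C. Main Contributions

- In Sec. II we show that two links in series with gaps at most $\Delta$ force $J\ge\exp(c\Delta^{-1}\log\Delta^{-1})$ for small $\Delta$. The rest of the network is arbitrary.
- In Sec. III we give a scheme for the cascade with $M\le\exp(c\,\delta^{-1}\log\delta^{-1})$ when all gaps are at least a small $\delta>0$. This determines the order of the logarithm of the optimal cost whenever the two smallest gaps are comparable.
- In Sec. IV we show that, for scalar plants, feedback on every hop gives $M=O(\delta^{-2L})$.

## II. Necessary Condition for Stabilization

We consider networks in which everything the controller learns must cross one link and then another.

**Definition 2.1.** A network has *links 1 and 2 in series* if there is a random element $\Omega$ such that $(X_0,\{W_t\})$, $\{Z^1_k\}$, $\{Z^2_k\}$ and $\Omega$ are independent and, for every $k$:

1. $S^1_k$ is a function of $(X_{[0,kL]},Y^2_{[0,k-1]},\Omega)$;
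2. $S^2_k$ is a function of $(Y^1_{[0,k]},Y^2_{[0,k-1]},\Omega)$;
3. the controls in frame $k$ are functions of $(Y^2_{[0,k]},\Omega)$.

Here $\Omega$ collects all other noises and any shared randomness. The definition allows any processing before, between and after the two links. It also allows every node to observe the controls of earlier frames.

**Theorem 2.1.** *There are $c,\Delta_0>0$, depending only on $(A,K_W,L)$, with the following property. If a network has two links in series whose gaps are both at most $\Delta$, where $0<\Delta\le\Delta_0$, then every policy satisfies*
$$J\ge\exp\Big(\frac c\Delta\log\frac1\Delta\Big). \tag{3}$$

*Proof:* See Appendix A. ∎

**Remark 2.1.** Let $C_1,C_2$ be the capacities of the two links per time step. Inverting (3) shows that a sufficiently large finite cost $J$ is attainable only if
$$\log|\det A|\le\max\{C_1,C_2\}-c\,\frac{\log\log J}{\log J}.$$
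When $C_1=C_2$, the margin given by [1] is zero and the margin given by [4] is of order $1/J$.

**Remark 2.2.** The idea of the proof is as follows. A small cost makes the input of link 1 decodable within $n$ frames, with $n$ of order $\log J$. A small gap makes the output of link 1 nearly white and Gaussian. These two properties are compatible only if the transmitter learns order $\log n$ nats about the noise of link 1 in those frames. That information must cross link 2, which has only $n\Delta$ nats to spare.

## III. Cascade (Serial) Network

We now take the half-duplex cascade of [1, Sec. III] with $L\ge2$ hops. Node $0$ is the sensor, nodes $1,\dots,L-1$ are relays, and node $L$ is the controller. At time $kL+\ell-1$, node $\ell-1$ transmits $S^\ell_k$ and node $\ell$ receives $Y^\ell_k=S^\ell_k+Z^\ell_k$. The noises are independent. A relay's signal is a function of what it has received.

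Hop $\ell$ satisfies (2) with parameter $s_\ell$ and has gap $\delta_\ell$. In the notation of [1], $s_1=LP_S/N_1$ and $s_\ell=LP_r^{\ell-1}/N_\ell$ for $\ell\ge2$, where $N_\ell$ is the noise variance of hop $\ell$.

We impose at every node the long-run average constraint of [1, Sec. I-A]. Section III of [1] instead fixes the expected power of each transmission. Our lower bounds cover that case as well, while Theorem 3.2 is proved for the long-run constraint.

**Theorem 3.1.** *If two hops have gaps at most $\Delta$, where $0<\Delta\le\Delta_0$, then (3) holds. This remains true if all relays observe the past controls.*

*Proof:* Take the two hops, in their order, as links 1 and 2, and let $\Omega$ consist of the noises of the other hops. Then Definition 2.1 holds and Theorem 2.1 applies. ∎

For sufficiency we first reduce control to estimation.

**Lemma 3.1.** *Fix $j\ge1$. Consider transmission rules in which the sensor, in frame $k$, uses $\xi_{[0,k]}$ and $Y^L_{[0,k-1]}$. Suppose that for each multiple $k$ of $j$ there is an estimate $\hat\xi_k$, a function of $Y^L_{[0,k-1]}$, with $\mathbb E\|\xi_k-\hat\xi_k\|^2\le E$. Then there is a control law under which the sensor can follow these rules and $M\le c(1+E)$, where $c$ also depends on $j$.*

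*Proof:* Choose $K$ with $A+BK$ Schur stable, and a unit vector $b$. Let $R_t$ be the value received by the controller at time $t$, or zero if there is none. For $kL\le t<(k+j)L$ with $k$ a multiple of $j$, put $\tilde X_t=A^{t-kL}\hat\xi_k$ and
$$U_t=K\big(\tilde X_t+X_t-\bar X_t\big)+b\arctan R_t .$$
The difference $X_t-\bar X_t$ is a linear function of past controls. Hence the first term depends only on $R_{[0,t-1]}$, and the sensor recovers $R_t$ from $U_t$ recursively. It also knows $\bar X_t$. Finally,
$$X_{t+1}=(A+BK)X_t+BK(\tilde X_t-\bar X_t)+Bb\arctan R_t+W_t,$$
and Minkowski's inequality gives the bound. ∎

**Theorem 3.2.** *There are $c,\delta_0>0$, depending only on the plant and $L$, with the following property. If every hop has gap at least $\delta$, where $0<\delta\le\delta_0$, then a deterministic policy without feedback to the relays achieves*
$$M\le\exp\Big(\frac c\delta\log\frac1\delta\Big). \tag{4}$$
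*In particular, the plant can be mean square stabilized whenever all gaps are positive.*

*Proof:* See Appendix C. ∎

We can now combine the two bounds. Let $J^\star$ and $M^\star$ be the infima of $J$ and $M$ over all policies.

**Theorem 3.3.** *Fix the plant, $L\ge2$ and the noise variances. As $\delta\downarrow0$,*
$$\log J^\star=\Theta\Big(\frac1\delta\log\frac1\delta\Big),\qquad \log M^\star=\Theta\Big(\frac1\delta\log\frac1\delta\Big)$$
*in each of the following cases.*

*(i) The two smallest gaps lie in $[\delta,a\delta]$ for a fixed $a\ge1$.*

*(ii) The relays share a total power $P_R$, the infima also range over its allocation, and*
$$\delta=\tfrac12\log(1+\bar s)-\mu,\qquad \bar s:=\frac{LP_R}{\sum_{\ell\ge2}N_\ell}\le\frac{LP_S}{N_1},$$
*where either $L\ge3$ or the last inequality is an equality.*

*Proof:* Case (i) follows from Theorems 3.1 and 3.2. In case (ii), the allocation $s_2=\dots=s_L=\bar s$ gives the upper bound.

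For the lower bound, take any allocation with $J<\infty$. All gaps are then nonnegative. Indeed, (6) below with $k=1$ and $n\to\infty$ shows that each hop carries at least $\mu$ nats per frame on average. Thus $s_\ell\ge s_\star:=e^{2\mu}-1$ for all $\ell$. The power budget gives
$$\sum_{\ell\ge2}N_\ell(s_\ell-s_\star)\le(\bar s-s_\star)\sum_{\ell\ge2}N_\ell .$$
So $s_\ell-s_\star\le a(\bar s-s_\star)$ for $\ell\ge2$, where $a=\sum_{\ell\ge2}N_\ell/\min_{\ell\ge2}N_\ell$. By concavity of the logarithm, $\delta_\ell\le a\delta$ for $\ell\ge2$. If $L=2$, we also have $\delta_1=\delta$. In either case Theorem 3.1 applies with $\Delta=a\delta$. ∎

**Remark 3.1.** Case (i) includes every cascade of identical hops. In case (ii), $\frac1{2L}\log(1+\bar s)$ is the cut-set bound of [1, Theorem 3.1]. With two or more relays, the exponential law therefore applies whenever the relay budget determines that bound.

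## IV. Cascade Network With Local Feedback

By Theorem 3.1, showing the controls to the relays does not remove the exponential growth. Showing each transmitter the output of its own hop does remove it. We use the linear scheme of Domanovitz, Khina, Philosof and Kochman [10], applied to an unstable source.

**Proposition 4.1.** *Let $d=1$ and let all gaps be at least $\delta\in(0,1]$. If node $\ell-1$ knows $Y^\ell_{[0,k-1]}$ in frame $k$, for every $\ell$, then $M\le c\,\delta^{-2L}$ is achievable.*

*Proof:* Let $\frac12\log(1+s)=\mu+\delta$, and let $\|\cdot\|_2$ denote the root mean square. Put $x^0_k=\xi_k$, and $x^\ell_{-1}=0$ for $\ell\ge1$. Node $\ell-1$ transmits $\varepsilon^\ell_k=x^{\ell-1}_k-Fx^\ell_{k-1}$, scaled to power $s$. Node $\ell$ forms the linear least squares estimate $\hat\varepsilon^\ell_k$ and sets $x^\ell_k=Fx^\ell_{k-1}+\hat\varepsilon^\ell_k$.

Then $\|\hat\varepsilon^\ell_k\|_2\le\|\varepsilon^\ell_k\|_2$ and $|F|\,\|\varepsilon^\ell_k-\hat\varepsilon^\ell_k\|_2=e^{-\delta}\|\varepsilon^\ell_k\|_2$. With $\hat\varepsilon^0_0:=\xi_0$ and $\hat\varepsilon^0_{k+1}:=w_k$, we have
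$$\varepsilon^\ell_0=\hat\varepsilon^{\ell-1}_0,\qquad \varepsilon^\ell_{k+1}=F(\varepsilon^\ell_k-\hat\varepsilon^\ell_k)+\hat\varepsilon^{\ell-1}_{k+1}.$$
Induction on $\ell$ gives $\sup_k\|\varepsilon^\ell_k\|_2\le c(1-e^{-\delta})^{-\ell}$. Since $\xi_k-x^L_k=\sum_\ell(\varepsilon^\ell_k-\hat\varepsilon^\ell_k)$, the control law of Lemma 3.1 with $\hat\xi_0=0$ and $\hat\xi_{k+1}=Fx^L_k$ gives the claim. ∎

## V. Conclusions

Under long-run average power constraints, the cut-set bound is the stability threshold of a Gaussian cascade. When the two weakest hops approach it at comparable rates, the logarithm of the optimal cost has order $\delta^{-1}\log\delta^{-1}$. We have not determined the leading constant or its dependence on $L$. When only one hop approaches the threshold, (4) still holds, but we do not prove a matching lower bound.

## Appendix

### A. Necessary Condition

Assume $J<\infty$. Define $s$ by $\frac12\log(1+s)=\mu+\Delta$, so that both links satisfy (2) with this $s$. In any dimension, $\varphi$ and $q$ denote the $\mathcal N(0,I)$ and $\mathcal N(0,(1+s)I)$ densities. Put
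$$\mathcal X=(X_0,W_0,W_1,\dots),\qquad G^2_k=(Y^2_{[0,k-1]},\Omega),\qquad G^1_k=(Y^1_{[0,k-1]},G^2_k).$$
For $i=1,2$, the noise $Z^i_k$ is independent of $(S^i_k,G^i_k,\mathcal X)$. Define
$$I^i_k=I(S^i_k;Y^i_k\mid G^i_k),\qquad D^i_k=\mathbb E\,D\big(P_{Y^i_k|G^i_k}\,\|\,q\big).$$
Their sum is $-\mathbb E\log q(Y^i_k)-h(Z^i_k)$, so
$$I^i_k+D^i_k=\mu+\Delta+\frac{\mathbb E(S^i_k)^2-s}{2(1+s)} . \tag{5}$$

The first lemma is a finite-window form of the argument in [1], [5].

**Lemma A.1.** *Let $b_k=\frac d2\log(1+\mathbb E\|X_{kL}\|^2)+c_0$, where $c_0\ge0$ is a suitable constant depending on $(A,K_W,L)$. For all $k,n\ge1$ there are a discrete function $Q$ of $\xi_{k+n}$ and a function $\hat Q$ of $G^2_{k+n}$ such that $\mathbb P(Q\ne\hat Q)\le\frac1{20}$ and, for $i=1,2$,*
$$0\le\sum_{t=k}^{k+n-1}I(S^i_t;Y^i_t\mid G^i_t,Q)\le\sum_{t=k}^{k+n-1}I^i_t-n\mu+b_{k+n}. \tag{6}$$

*Proof:* Write $\xi=\xi_{k+n}$ and $\hat\xi=\xi-X_{(k+n)L}$. The latter is a function of $G^2_{k+n}$. Let $\beta=20\sqrt{d(1+\mathbb E\|X_{(k+n)L}\|^2)}$, and define coordinatewise
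$$Q=\lfloor\xi/\beta+u\rfloor,\qquad \hat Q=\lfloor\hat\xi/\beta+u\rfloor .$$
The average of $\mathbb E\|Q-\hat Q\|_1$ over $u\in[0,1]^d$ equals $\mathbb E\|\xi-\hat\xi\|_1/\beta\le\frac1{20}$. Fix $u$ attaining this bound. Then $\mathbb P(Q\neq\hat Q)\le\frac1{20}$. Comparison with the distribution $3^{-d}2^{-\|z\|_1}$ on $\mathbb Z^d$ gives
$$H(Q\mid G^i_{k+n})\le H(Q-\hat Q)\le d\log3+1 .$$
On the other hand,
$$H(Q\mid G^i_k)\overset{(a)}\ge h(\xi\mid G^i_k)-d\log\beta\overset{(b)}\ge n\mu+h(w_0)-d\log\beta .$$
Here (a) holds because each cell has volume $\beta^d$, and (b) holds because $F^nw_{k-1}$ is independent of $(G^i_k,\ \xi-F^nw_{k-1})$. Hence $H(Q\mid G^i_k)-H(Q\mid G^i_{k+n})\ge n\mu-b_{k+n}$.

By the chain rule, this difference equals $\sum_tI(Q;Y^i_t\mid G^i_t)$. For $i=1$ we use here that $Y^2_t$ is independent of $Q$ given $(G^1_t,Y^1_t)$. Each term of the sum equals $I^i_t-I(S^i_t;Y^i_t\mid G^i_t,Q)$, which proves (6). ∎

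The second lemma is the main step. Put $\sigma=1-e^{-2\mu}$ and $\eta=\sigma/8$. For $\Delta\le1$ we have $\sigma\le s/(1+s)$ and $s\le e^{2\mu+2}$.

**Lemma A.2.** *Let $\Delta\le1$ and $n\ge n_0(\mu)$. Let $Z\sim\mathcal N(0,I_n)$ be jointly distributed with a random element $\mathcal T$. Let $V\in\mathbb R^n$ and $\Gamma$ be functions of $\mathcal T$. Put $Y=V+Z$ and $p(y|\Gamma)=\mathbb E[\varphi(y-V)\mid\Gamma]$. Suppose that, for some functions $\hat V$ and $\psi$,*

*(i) $\mathbb E\|V\|^2\le(2s+1)n$;*

*(ii) $\mathbb P\big(\|V-\hat V(\Gamma,Y)\|\le\eta\sqrt n\big)\ge0.9$;*

*(iii) $\mathbb E\big|\log\frac{p(Y|\Gamma)}{q(Y)}-\psi(\mathcal T)\big|\le n^{1/4}/10$.*

*Then $I(Z;\mathcal T)\ge\frac16\log n$.*

The proof is given in Appendix B. We now apply the lemma to a suitable window of frames.

*Choice of a window.* Below, a long-run average means the upper limit of the arithmetic means. Let $\kappa_t=I(S^2_t;Y^2_t\mid G^2_t,\mathcal X)$. Since $Q$ is a function of $\mathcal X$, we have $\kappa_t\le I(S^2_t;Y^2_t\mid G^2_t,Q)$.

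Since $J<\infty$, we have $b_k=O(\log k)$. Apply (6) with $k=1$ and $n\to\infty$, and use (2) and (5). This shows that the long-run averages of $D^1_t$, $\kappa_t$ and $I^1_t$ are at most $\Delta$, $\Delta$ and $\mu+\Delta$, respectively.

Now set $n=\lfloor\frac1{40}\Delta^{-1}\log\Delta^{-1}\rfloor$. For small $\Delta$ we have $n\ge1/\Delta$, and hence
$$6n\Delta\le0.15\log n. \tag{7}$$
To each window $[k,k+n-1]$ with $k=1,1+n,1+2n,\dots$, attach the nonnegative numbers
$$e=\sum_t(D^1_t+\kappa_t),\qquad u=\sum_tI^1_t-n\mu+b_{k+n},$$
where the sums run over the window. Their long-run averages over windows are at most $2n\Delta$ and $n\Delta+\bar b$. Here, by Jensen's inequality,
$$\bar b=\tfrac d2\log(1+nLJ)+c_0 .$$
The long-run average of $e/(2n\Delta)+u/(n\Delta+\bar b)$ is thus at most $2$, so some window satisfies
$$e\le6n\Delta,\qquad u\le3(n\Delta+\bar b). \tag{8}$$

Put $\epsilon=\eta^2/240$ and take $\Delta_0\le\epsilon$. Suppose, for a contradiction, that $\bar b\le\epsilon n$. Then $e,u\le6\epsilon n$.

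In the chosen window, let $V,Z,Y$ be the input, noise and output vectors of link 1, and let $R$ be the output vector of link 2. Put
$$G=G^1_k,\qquad \Gamma=(G,R),\qquad \mathcal T=(\mathcal X,G,R).$$
By Definition 2.1, $V$ is a function of $\mathcal T$.

*Information about the noise.* The vector $Z$ is independent of $(\mathcal X,G)$. Therefore
$$I(Z;\mathcal T)=\sum_t\Big[h(Y^2_t\mid\mathcal X,G,Y^2_{[k,t-1]})-h(Y^2_t\mid\mathcal X,G,Y^2_{[k,t-1]},Z)\Big]\le\sum_t\kappa_t\le6n\Delta. \tag{9}$$
Indeed, the first entropy in the bracket is at most $h(Y^2_t\mid G^2_t,\mathcal X)$, and the second equals $h(Z^2_t)$.

*Condition (i).* Summing (5) over the window gives $\mathbb E\|V\|^2\le ns+2(1+s)(e+u)\le(2s+1)n$.

*Condition (ii).* Let $S$ have finite variance, and let $Z'$ be an independent standard normal variable. By [12],
$$I(S;S+Z')=\tfrac12\int_0^1\operatorname{mmse}(S\mid\sqrt\gamma S+Z')\,d\gamma,$$
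and the integrand is nonincreasing. Hence $\operatorname{mmse}(S\mid S+Z')\le2I(S;S+Z')$.

Apply this conditionally to $V^*_t=\mathbb E[S^1_t\mid G^1_t,Y^1_t,Q]$. By (6), $\mathbb E\|V-V^*\|^2\le2u\le\eta^2n/20$. Let $\hat V$ be obtained from $V^*$ by substituting $\hat Q$ for $Q$. It is a function of $(\Gamma,Y)$. Markov's inequality and $\mathbb P(Q\ne\hat Q)\le\frac1{20}$ give (ii).

*Condition (iii).* Let $r$ denote conditional densities under the true law. Put $\Pi=\prod_t\varphi(Y^2_t-S^2_t)$, a function of $(G,Y,R)$. Definition 2.1 gives
$$r(Y,R\mid G)=\Pi\prod_t r(Y^1_t\mid G^1_t),\qquad r(R\mid\mathcal X,G,Z)=\Pi .$$
Define
$$\lambda_1=\sum_t\log\frac{r(Y^1_t\mid G^1_t)}{q(Y^1_t)},\qquad \lambda_2=\log\frac{\Pi}{r(R\mid\mathcal X,G)},\qquad \lambda_3=\log\frac{r(Y\mid\Gamma)}{p(Y\mid\Gamma)} .$$
Since $r(Y\mid\Gamma)=r(Y,R\mid G)/r(R\mid G)$, we obtain
$$\log\frac{p(Y\mid\Gamma)}{q(Y)}-\psi(\mathcal T)=\lambda_1+\lambda_2-\lambda_3,\qquad \psi(\mathcal T):=\log\frac{r(R\mid\mathcal X,G)}{r(R\mid G)} .$$

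Each $\lambda_j$ is a log-likelihood ratio of a true law against another probability law. For $\lambda_1$, the other law has conditional density $q(Y)\Pi$ given $G$. For $\lambda_2$ and $\lambda_3$, it is the law that makes $Z$ independent of $\mathcal T$ and keeps both marginals. Thus $\mathbb E\lambda_1=\sum_tD^1_t$ and $\mathbb E\lambda_2=I(Z;\mathcal T)$. By data processing, $\mathbb E\lambda_3\le I(Z;\mathcal T)$.

The negative part of such a ratio has mean at most $\max_{x>0}(-x\log x)<\frac12$, so $\mathbb E|\lambda_j|\le\mathbb E\lambda_j+1$. By (7)–(9), the expectation in (iii) is at most $2e+3\le0.3\log n+3$. This is below $n^{1/4}/10$ for small $\Delta$.

Lemma A.2 now gives $I(Z;\mathcal T)\ge\frac16\log n$, which contradicts (7) and (9). Hence $\bar b>\epsilon n$. For small $\Delta$ this implies $\log J\ge\epsilon n/d$, which proves Theorem 2.1. ∎

### B. Proof of Lemma A.2

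Let $\mathbb P_0$ be the law under which $Z$ and $\mathcal T$ are independent with their original marginals. Under $\mathbb P_0$, the conditional density of $Y$ given $\Gamma$ is $p$. Put $\omega=n^{1/4}$ and $f(y)=\log\big(p(y|\Gamma)/q(y)\big)$, and consider the event
$$\mathcal E=\big\{\|V-\hat V(\Gamma,Y)\|\le\eta\sqrt n,\ \ |f(Y)-\psi(\mathcal T)|\le\omega\big\}.$$
By (ii), (iii) and Markov's inequality, $\mathbb P(\mathcal E)\ge0.8$. We show that $\mathbb P_0(\mathcal E)\le cn^{-1/4}$.

Write $Z=\rho\theta$ with $\rho=\|Z\|$. Under $\mathbb P_0$, the variables $\rho,\theta,\mathcal T$ are independent and $\theta$ is uniform on the sphere. Define the posterior probability
$$\pi(y)=\frac{\mathbb E\big[\varphi(y-V)\,\mathbf 1\{\|V-\hat V(\Gamma,y)\|\le\eta\sqrt n\}\mid\Gamma\big]}{p(y|\Gamma)},$$
and the smaller event
$$\mathcal E'=\mathcal E\cap\big\{\pi(Y)\ge e^{-\omega},\ \ \langle V,\theta\rangle\le\eta\sqrt n,\ \ \rho\ge(1-\eta)\sqrt n\big\}.$$
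Conditioning on $(\Gamma,Y)$ gives $\mathbb P_0(\mathcal E,\ \pi(Y)<e^{-\omega})\le e^{-\omega}$. The other two conditions fail with probability at most $c/n$ by Chebyshev's inequality, since $\mathbb E_0\langle V,\theta\rangle^2=\mathbb E\|V\|^2/n\le2s+1$. Hence $\mathbb P_0(\mathcal E\setminus\mathcal E')\le c/n$.

Fix $\mathcal T$ and $\theta$, and write $v$ for the value of $V$. Suppose that two radii $\rho$ and $\rho-x$, with $x>0$, both lead to $\mathcal E'$. Put
$$y=v+\rho\theta,\qquad y'=y-x\theta,\qquad \bar\rho=\rho-x/2\ge(1-\eta)\sqrt n .$$
Every $v'$ with $\|v'-\hat V(\Gamma,y)\|\le\eta\sqrt n$ is within $2\eta\sqrt n$ of $v$. For such $v'$,
$$\log\frac{\varphi(y'-v')}{\varphi(y-v')}=x\langle y-v',\theta\rangle-\frac{x^2}2\ge x(\bar\rho-2\eta\sqrt n).$$
These points carry posterior mass $\pi(y)\ge e^{-\omega}$, so
$$\log\frac{p(y'|\Gamma)}{p(y|\Gamma)}\ge-\omega+x(\bar\rho-2\eta\sqrt n).$$
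On the other hand,
$$\log\frac{q(y')}{q(y)}=\frac{x(\bar\rho+\langle v,\theta\rangle)}{1+s}\le x\big((1-\sigma)\bar\rho+\eta\sqrt n\big).$$
Both $f(y)$ and $f(y')$ are within $\omega$ of $\psi(\mathcal T)$. Subtracting the last two displays gives
$$2\omega\ge f(y')-f(y)\ge-\omega+x(\sigma-4\eta)\sqrt n=-\omega+\tfrac12x\sigma\sqrt n .$$
Thus, for fixed $(\mathcal T,\theta)$, the radii leading to $\mathcal E'$ form a set of diameter at most $6n^{-1/4}/\sigma$. The density of $\rho$ is bounded by an absolute constant. Hence $\mathbb P_0(\mathcal E')\le cn^{-1/4}$, and the same bound holds for $\mathbb P_0(\mathcal E)$.

Finally, data processing gives
$$I(Z;\mathcal T)=D(\mathbb P\|\mathbb P_0)\ge\mathbb P(\mathcal E)\log\frac1{\mathbb P_0(\mathcal E)}-\log2\ge0.2\log n-c .$$
This exceeds $\frac16\log n$ for $n\ge n_0(\mu)$. ∎

### C. Proof of Theorem 3.2

We construct an estimator to which Lemma 3.1 applies with $j=d$, starting from the estimate zero. The scheme has two layers. A high-power *guard* keeps the error bounded. A *packet layer* works near capacity and makes the guard rarely necessary.

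#### 1) Parameters

We choose a large constant $a_0$, then a large constant $a_1$, and finally a small $\delta_0$. Let $n\ge3$ be the least multiple of $d$ with
$$n\delta\ge a_1\log n. \tag{10}$$
Then $n=\Theta(\delta^{-1}\log\delta^{-1})$, and $n$ is as large as we wish. Define $s_0$ by $\frac12\log(1+s_0)=\mu+\delta/2$, so that $s_0+\delta\le s_\ell$ for every hop. Put
$$\nu=a_0\sqrt{\log n},\qquad N=\lceil e^{n\mu}n^{d^2}\rceil,\qquad \gamma=\log N+9\log n,$$
$$\omega=n^{d+3},\qquad g=2\|F\|^{(2L+1)n},\qquad r_0=n^2g\omega,\qquad r_p=\max\{2^{-p}r_0,\omega\}.$$
Frames are grouped into *epochs* of $T=n^3$ frames. The packet layer restarts in every epoch, and we count frames from the start of the current epoch.

#### 2) Packets

Let $\hat\xi_0$ be the controller's estimate at the start of the epoch, and put $\zeta_k=\xi_k-F^k\hat\xi_0$. The sensor builds approximations $z_p$ of $\zeta_{pn}$, starting from $z_0=0$.

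Since $\|F^{-j}\|\le cj^{d-1}$, we have $\|\sum_{j=1}^nF^{-j}w_{pn+j-1}\|\le\omega$ when all $\|w_k\|\le n$. If also $\|\zeta_{pn}-z_p\|\le r_p$, then $\zeta_{(p+1)n}-F^nz_p$ lies in the image under $F^n$ of the ball of radius $2r_p$.

Let $\sigma_i$ be the singular values of $F^n$. This image is covered by at most
$$\prod_i(4\sqrt d\,\sigma_i+1)\le e^{n\mu}\big(4\sqrt d+\|F^{-n}\|\big)^d\le N$$
cubes of side $r_p/\sqrt d$. Their circumradius is $r_p/2\le r_{p+1}$.

*Packet $p+1$* is the index of a cube containing $\zeta_{(p+1)n}-F^nz_p$, or $1$ if there is none. We set $z_{p+1}$ equal to $F^nz_p$ plus the center of the indexed cube. The packets are numbered $1,\dots,n^2-2L$.

For $0\le k\le T$, let $p(k)=\max\{0,\lfloor k/n\rfloor-2L\}$ and
$$\tilde\xi_k=F^k\hat\xi_0+F^{k-p(k)n}z_{p(k)} .$$
We have $k-p(k)n<(2L+1)n$. So if $\|\zeta_0\|\le r_0$ and all $\|w_k\|\le n$, then
$$\|\xi_k-\tilde\xi_k\|\le g\,r_{p(k)}. \tag{11}$$
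The controller computes $\tilde\xi_k$ from its decoded packets. Any node that lacks a packet it needs uses the index $1$.

#### 3) Transport

Packet $p$ is *released* on hop $\ell$ at frame $(p+2\ell-2)n$. Each hop serves its packets in order. A service begins at the release frame or in the frame after the previous service ends, whichever is later.

The codebook consists of independent $\mathcal N(0,s_0)$ symbols $x_{\ell,k}(p,j)$, one for each hop, frame, packet and index. It also contains one idle symbol for each hop and frame. We fix its realization in step 6. The transmitter selects the symbol for its current packet and index, or the idle symbol, and clips it to $[-\nu/4,\nu/4]$.

Let $q_0$ be the $\mathcal N(0,1+s_0)$ density, and put $\iota(x,y)=\log\big(\varphi(y-x)/q_0(y)\big)$. For each $j$, the receiver sums $\iota(x_{\ell,k}(p,j),y_k)$ over the current service, where $y_k$ is its data observation. When some sum reaches $\gamma$, it decodes the least such $j$, ends the service, and sets its *stop bit* for that frame to one.

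Stop bits travel around the control loop. In frame $k$, hop $\ell$ carries a *word* in $\{0,\dots,4^L-1\}$. Its binary digits are the $L$ stop bits of frame $k-1$ and the stop bits of hops $1,\dots,\ell-1$ in frame $k$, as known to the transmitter, padded with zeros. The transmitter adds $\nu$ times the word to the clipped symbol. The receiver rounds to the nearest admissible multiple of $\nu$ to read the word, and subtracts that multiple to obtain $y_k$.

The controller thus has all stop bits at the end of the frame, and the sensor learns them through Lemma 3.1. In the absence of errors, each transmitter knows its own hop's stop bit before its next transmission. These *ordinary* signals have magnitude at most $4^L\nu-\nu/2<n$.

#### 4) Guard

Group the frames of an epoch into *rounds* of $d$ frames, numbered $m=0,\dots,m_*=T/d-1$. Let $e_m=\xi_{md}-\hat\xi_{md}$, which the sensor knows at the start of round $m$. Put
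$$\tau_m=\min\{gr_0,\ 2^{m_*-m}g\omega\},$$
extended periodically over epochs. Then $n\le\tau_m\le2\tau_{m+1}$ and $r_0=n^2\tau_{m_*}$. Moreover,
$$g\,r_{p(md)}\le\tau_m. \tag{12}$$
This is clear if $\tau_m=gr_0$. Otherwise $m_*-m=O(n)$, so $p(md)\ge n^2-O(1)$ and $r_{p(md)}=\omega$.

Let $v=e_m/\tau_m$, and take $\operatorname{sgn}(0)=1$. The following rules override the ordinary signals.

- If $\|v\|>1$, the sensor transmits $v_i+2n\operatorname{sgn}(v_i)$ in the $i$th frame of the round.
- A relay that receives a value of magnitude greater than $n$ forwards that value unchanged.

Let $y$ be the value received by the controller in the $i$th frame. It sets $\hat v_i=y-2n\operatorname{sgn}(y)$ if $|y|>n$, and $\hat v_i=0$ otherwise. It then takes $\hat\xi_{(m+1)d}$ to be the point nearest to $\tilde\xi_{(m+1)d}$ in the ball with center $F^d(\hat\xi_{md}+\tau_m\hat v)$ and radius $n\tau_m$.

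Let $\Lambda_m$ be $n$ plus the sum of all $\|w_k\|$ and $|Z^\ell_k|$ in round $m$. Every signal in the $i$th frame has magnitude at most $|v_i|+2\Lambda_m$. There are two cases.

- If $|v_i|>\Lambda_m$, the guard signal passes every threshold with the correct sign, so $|v_i-\hat v_i|\le\Lambda_m$.
- If $|v_i|\le\Lambda_m$, then $|\hat v_i|\le5\Lambda_m$, so $|v_i-\hat v_i|\le6\Lambda_m$.

Hence, for every codebook and every noise realization,
$$\|e_{m+1}\|\le c\,\tau_m\Lambda_m. \tag{13}$$
It follows that $\mathbb E\|e_m\|^2\le cn^2(gr_0)^2=e^{O(n)}$ in every round, and Lemma 3.1 gives (4).

It remains to check the power constraints. By (13), every signal in round $m+1$ has magnitude at most $c(\Lambda_m+\Lambda_{m+1})$. So, after the very first round,
$$\mathbb E(S^\ell_k)^4\le cn^4. \tag{14}$$
The first epoch uses finite expected energy and does not affect (2). We now consider any later epoch.

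#### 5) The guard is rarely used

Define an *ideal run* with the same packets, codebook and noises. In it, each hop sends the unclipped symbols of the true packets, with no words and no guard. A service ends when the sum for the true index reaches $\gamma$.

The packets are independent of the epoch's codebook and channel noises. The symbol selected in frame $k$ is chosen using only the packets and earlier frames. Therefore, on each hop of the ideal run, the transmitted symbols $x_k$ are i.i.d. $\mathcal N(0,s_0)$ and independent of the noise. Put $\iota_k=\iota(x_k,x_k+Z_k)$.

Call the epoch *good* if the following hold on every hop:

- **(G1)** $\Lambda\le2n$ in the last round of the previous epoch, and $\|w_k\|\le n$, $|Z_k|<\nu/4$, $|x_k|<\nu/4$ throughout this epoch.
- **(G2)** $\sum_kx_k^2\le T(s_0+\delta/4)$.
- **(G3)** $\sum_{k\in\mathcal I}\iota_k\ge|\mathcal I|(\mu+\delta/4)-n\mu/2$ for every interval $\mathcal I$ of frames in the epoch.
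- **(G4)** No sum for a wrong index reaches $\gamma$ during a service of the ideal run.

For large $a_0$, Gaussian tail bounds show that (G1) fails with probability $O(n^{-7})$. A chi-square tail bound shows that (G2) fails with probability at most $Le^{-cT\delta^2}\le Le^{-cn}$.

For (G3), note that $\iota_k-(\mu+\delta/2)$ is distributed as $\sqrt{s_0/(1+s_0)}$ times a product of two independent standard normal variables. Its moment generating function is therefore at most $e^{t^2}$ for $|t|\le\frac12$. The Chernoff bound with $t=-\delta/4$ bounds the failure probability for one interval by $e^{-n\delta\mu/8}\le n^{-a_1\mu/8}$. There are at most $LT^2$ pairs of a hop and an interval, so the total is $O(n^{-7})$ for large $a_1$.

For (G4), condition on the ideal run. The symbols of a wrong index remain independent $\mathcal N(0,s_0)$, and $\mathbb E_x e^{\iota(x,y)}=1$ for every $y$. The exponential of the corresponding sum is thus a nonnegative martingale with mean one. By the maximal inequality it reaches $e^\gamma$ with probability at most $e^{-\gamma}$. The union bound gives $Ln^2Ne^{-\gamma}=Ln^{-7}$.

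Hence the epoch is good with probability at least $1-n^{-6}$. Assume now that it is good.

*Every ideal service ends within $2n$ frames of its release.* By (G1), $\iota_k\le\mu+\delta/2+\nu^2/8\le\nu^2$. So the sum of $\iota_k$ over any initial part of a service, or over a whole service, is at most $\gamma+\nu^2$. By (10), this is at most $n(\mu+\delta/4)$ for large $a_1$.

Suppose that packet $p$ is late. Let $p'\le p$ be the last packet whose service began at its release frame; the first packet always does. The hop is then busy with packets $p',\dots,p$ throughout the $(p-p'+2)n$ frames starting at the release of $p'$. By (G3),
$$(p-p'+2)n(\mu+\delta/4)-n\mu/2\le(p-p'+1)n(\mu+\delta/4),$$
which is false.

*The actual run follows the ideal run, and the guard is silent.* By (13) and (G1), $\|\zeta_0\|=\|e_0\|\le2cn\tau_{m_*}\le r_0\le\tau_0$. Thus (11) holds for the true packets.

Suppose that the runs agree before round $m$ and that $\|e_m\|\le\tau_m$. The sensor then sends ordinary signals. By (G1), no symbol is clipped, every word is read correctly, and no received value exceeds $n$ in magnitude. In particular $\hat v=0$.

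By (G4), every service ends in its ideal frame with the correct index. By the previous claim, each relay has every packet before its release on the next hop, and the controller has packet $p$ before frame $(p+2L)n$. So the runs agree in round $m$, and the controller computes $\tilde\xi_{(m+1)d}$ correctly.

For $m<m_*$, (11), (12) and $\tau_{m+1}\le\tau_m$ give
$$\|\tilde\xi_{(m+1)d}-F^d\hat\xi_{md}\|\le\tau_m+\|F^d\|\tau_m+cn\le n\tau_m .$$
Hence $\hat\xi_{(m+1)d}=\tilde\xi_{(m+1)d}$ and $\|e_{m+1}\|\le\tau_{m+1}$. This completes the induction.

#### 6) Power

Fix the codebooks one epoch at a time, taking any codebook for the first epoch. For each later epoch, choose a realization for which the probability of a good epoch is at least $1-n^{-6}$. The resulting policy is deterministic, and (13) and (14) still hold.

In a good epoch, the words on a hop are nonzero in at most $2Ln^2$ frames. By (G2) and (10), the average energy per frame on that hop is at most
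$$s_0+\frac\delta4+\frac{2L\,16^L\nu^2}{n}\le s_0+\frac\delta2$$
for large $a_1$.

By (14) and the Cauchy–Schwarz inequality, the event that the epoch is not good adds at most $cn^2\cdot n^{-3}\le\delta/2$ to the expected energy per frame. The total is at most $s_0+\delta\le s_\ell$, so (2) holds on every hop. ∎
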